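\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Neyman-Optimal Arm Selection with Unknown Variances: Achievable Error Exponents and a Sharpe Ratio Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies fixed-budget best arm identification (BAI) for two Gaussian arms with unknown variances and, more generally, identification of the sign of a contrast among $K$ such arms. With known variances, the optimal error exponent for two arms is the Neyman exponent $S^2/2$, where $S=|\mu_1-\mu_2|/(\sigma_1+\sigma_2)$ is the Sharpe ratio (SR) of the comparison. Whether this exponent can be attained with unknown variances has been open outside the limit of a vanishing gap. We settle the question by giving a necessary and sufficient condition for an arbitrary function of the gap and the variances to be an achievable exponent. Every achievable function is attained by an algorithm, \texttt{DVT}, whose sampling rule uses only sample variances. If the ratio of the two standard deviations is at most $\kappa$, the Neyman exponent is attainable exactly on all instances with $S\le B$ if and only if $B$ is at most an explicit threshold. The square of this threshold lies between $4/(1+\kappa)$ and $2$, and is asymptotic to $(\log\kappa)/\kappa$. Above the threshold, \texttt{DVT} is optimal on every instance among the policies that are optimal for vanishing gaps. Finally, if nothing is known about the variances, the smallest possible relative loss on $\{S\le B\}$ is asymptotic to $(K-1)B^2/\log(1/B^2)$ as $B\to0$.
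\end{abstract}

\section{Introduction and Motivation}
Variance has guided the allocation of samples since the work of Neyman~\cite{neyman}, who showed that strata should be sampled in proportion to their weighted standard deviations. The same rule solves the basic model of A/B testing. Suppose that $n$ pulls are available to decide which of two Gaussian arms has the larger mean. Sampling in the ratio $\sigma_1:\sigma_2$ gives the error probability
\begin{align}
\exp\left(-\frac{n(\mu_1-\mu_2)^2}{2(\sigma_1+\sigma_2)^2}+o(n)\right),
\label{eq:intro}
\end{align}
and no consistent adaptive policy has a better exponent~\cite{glynn,kcg}. However, the variances are rarely known. Kato~\cite{kato} records it as an open problem to attain \eqref{eq:intro} without them, and addresses the limit $\mu_1-\mu_2\to0$.

At a fixed gap, it is not enough that the variance estimates converge. Errors are exponentially rare, so the exponentially rare runs on which the variances are badly estimated may dominate the error probability. One has to compare the probability of each misallocation with the damage that it does.

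Our starting point is the approach of Khurshid, Ghatak and Abdulla~\cite{source} to selecting the arm with the highest variance. They let the sample variances alone drive the sampling, and they bound the error of a fixed-budget algorithm round by round through exponential concentration of the sample variance. We apply this idea to a question about the \emph{means}. For Gaussian arms, a rule that sees only sample variances leaves the sample means conditionally Gaussian, so the comparison above can be made exactly. We then prove that such rules lose nothing against arbitrary adaptive policies.

\subsection{Related work}
\subsubsection{Literature in bandit setting}
The authors in \cite{kcg} prove the lower bound corresponding to \eqref{eq:intro} and match it for known variances. For unknown variances in a known compact interval, \cite{kato} combines an estimated Neyman allocation with an inverse probability weighted estimator. The guarantee given there is the Neyman exponent minus $o((\mu_1-\mu_2)^2)$, which does not decide the question at any fixed gap. The algorithms in \cite{lalitha,balagopalan} handle many arms with heterogeneous variances, but their exponents involve constant or logarithmic losses.

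Whether a single fixed-budget policy can be optimal on all instances was asked in \cite{qin}. The answer is negative for two Bernoulli arms~\cite{degenne}, where uniform sampling cannot be improved upon uniformly~\cite{wap}. It is also negative for three or more arms from a one-parameter exponential family~\cite{goldberger}. These results do not cover unknown variances. Komiyama, Tsuchiya and Honda~\cite{kth} bound the minimax exponent of BAI by a one-batch variational problem. Their delayed optimal tracking algorithm attains a possibly smaller value, which is a limit over infinitely many batches. We borrow their delayed averaging update and its telescoping argument (Lemma~\ref{le:tele}). Our lower bound is a change of measure of the kind used in \cite{kcg,kth}.

\subsubsection{Literature in ranking and selection}
The optimal static allocations were derived in \cite{glynn}. Wu and Zhou~\cite{wuzhou} show that several plug-in rules with a pilot of constant size have sub-exponential error. They also compute the exponent of a two-phase rule for two arms that spends a fixed share of the budget on estimating the Neyman ratio. Recently, Li and Wan~\cite{liwan} showed that, with unknown variances, pure tracking of the optimal allocation forces a zero exponent. They also show that an equal-allocation pilot followed by tracking, suitably tuned, strictly improves on equal allocation for two arms with unequal variances, and they bound the exponent of the procedures that use the same pilot. In contrast, we characterize what is achievable over all policies and locate the exact region on which the Neyman exponent itself is attainable.

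\subsection{Contributions and Organization}
\begin{enumerate}
\item {\bf Algorithm and achievable exponents:} We propose discounted variance tracking (\texttt{DVT}), bound its error at a finite budget, and prove a matching lower bound. Together these characterize all achievable exponents that are functions of the gap and the variances (Section~II).\\
{\bf Key novelty in 1):} The exponent of the final decision is superadditive over the rounds. As a result, a one-batch condition is both necessary and sufficient, and no limit over batches is needed.
\item {\bf Exact Neyman optimality:} When the variance ratios are bounded, the Neyman exponent is attainable up to a sharp, positive SR threshold and not beyond it. At every instance we also find the best exponent among the policies that are optimal for small gaps (Section~III).\\
{\bf Key novelty in 2):} Below the threshold, the loss from not knowing the variances is exactly zero at a fixed gap, although the optimal allocation varies with the instance.
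\item {\bf Unrestricted variances:} Without a bound on the variance ratios, some loss is unavoidable. We determine it for small SR, including the leading constant (Section~IV). Section~V illustrates the results on an A/B test.
\end{enumerate}

\section{Problem Formulation for Error Exponents}
Consider $K\ge2$ arms and a budget of $n$ pulls. Arm $i$ gives rewards $X_{i,1},X_{i,2},\dots$ with law $\mathcal N(\mu_i,\sigma_i^2)$, and all rewards are independent. Both $\mu\in\R^K$ and $\sigma\in\R_+^K:=(0,\infty)^K$ are unknown. The player must report the sign of $\sum_i\alpha_i\mu_i$, where the $\alpha_i\neq0$ are known. Two-armed BAI is the case $\alpha=(1,-1)$, and a stratified A/B test is the case of two arms per stratum. After multiplying the rewards of arm $i$ by $\alpha_i$, we may assume that all $\alpha_i=1$. We write
\begin{align*}
\Delta(\mu)&=\sum_i\mu_i, & |\sigma|&=\sum_i\sigma_i,\\
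p(\sigma)&=\sigma/|\sigma|, & S&=|\Delta(\mu)|/|\sigma|.
\end{align*}
Here $p(\sigma)$ is the Neyman allocation. Under it, the estimate of $\Delta(\mu)$ has standard deviation $|\sigma|/\sqrt n$, so we call $S$ the SR of the instance.

A policy $\pi$ specifies, for each $n$, a possibly randomized rule that makes $n$ adaptive pulls and reports $J_n\in\{-1,1\}$. A rule that stops early is padded with pulls that it ignores. For $\Delta(\mu)\ne0$, its error probability is $e_n(\mu,\sigma)=\Prob_{\mu,\sigma}(J_n\Delta(\mu)<0)$.

\begin{definition}
The error exponent of $\pi$ is
\begin{align*}
\cE_\pi(\mu,\sigma)=\liminf_{n\to\infty}-\frac1n\log e_n(\mu,\sigma).
\end{align*}
Let $\Theta\subseteq(0,\infty)\times\R_+^K$. A function $R:\Theta\to[0,\infty)$ is achievable on $\Theta$ if a single policy satisfies $\cE_\pi(\mu,\sigma)\ge R(|\Delta(\mu)|,\sigma)$ whenever $(|\Delta(\mu)|,\sigma)\in\Theta$. The Neyman exponent is $R(\delta,\sigma)=\delta^2/(2|\sigma|^2)=S^2/2$.
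\end{definition}

\subsection{Preliminaries for upper bound}
Let $\cP$ be the probability simplex in $\R^K$. For $w\in[0,\infty)^K$ and $\delta>0$, define
\begin{align}
G(w;\delta,\sigma)=\min_{x:\,\Delta(x)=\delta}\sum_i\frac{w_ix_i^2}{2\sigma_i^2}
=\frac{\delta^2}{2\sum_i\sigma_i^2/w_i},
\label{eq:G}
\end{align}
where the last expression is $0$ if some $w_i=0$. The function $G$ is continuous in $w$. As a minimum of linear functions with nonnegative coefficients, it is also nondecreasing, positively homogeneous and superadditive in $w$. By the Cauchy--Schwarz inequality, its maximum over $\cP$ is $\delta^2/(2|\sigma|^2)$, attained only at $w=p(\sigma)$.

Next, let
\begin{align*}
h(r)=\frac{r^2-1}{2}-\log r,\qquad r>0,
\end{align*}
which is the KL divergence of $\mathcal N(0,r^2)$ from $\mathcal N(0,1)$. It is convex, decreases on $(0,1]$, vanishes at $1$, and satisfies $h(r)\le\log(1/r)$ for $r\le1$. For $w\in\cP$ and $s\in\R_+^K$, put
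\begin{align}
F(w,s;\delta,\sigma)=G(w;\delta,\sigma)+\sum_iw_i\,h(s_i/\sigma_i).
\label{eq:F}
\end{align}
The first term is the exponential cost of a wrong sign under the allocation $w$. The second is the cost of making the standard deviations look like $s$.

\begin{lemma}[Concentration of the sample variance]
\label{le:conc}
Let $\bar V$ be the unbiased sample variance of $d+1\ge2$ i.i.d. Gaussian variables with variance $\tau^2$, and let $Z=d\,h(\sqrt{\bar V}/\tau)$. Then $\E[e^{\beta Z}]\le2/(1-\beta)$ for $0\le\beta<1$.
\end{lemma}
\begin{IEEEproof}
Since $d\bar V/\tau^2\sim\chi^2_d$, the Chernoff bound gives $\Prob(\sqrt{\bar V}/\tau\ge r)\le e^{-dh(r)}$ for $r\ge1$. The same bound holds for $\Prob(\sqrt{\bar V}/\tau\le r)$ when $r\le1$. Hence $\Prob(Z\ge z)\le2e^{-z}$, and
\begin{align*}
\E[e^{\beta Z}]\le1+\int_0^\infty2\beta e^{-(1-\beta)z}\,dz=\frac{1+\beta}{1-\beta}.
\end{align*}
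\end{IEEEproof}

\subsection{\texttt{DVT} Algorithm}
Algorithm~\ref{alg:dvt} takes a Borel map $\omega:\R_+^K\to\cP$ that converts standard deviations into an allocation. After a short pilot, it plays about $\sqrt n$ rounds of about $\sqrt n$ pulls each. It keeps a variance estimate $v_i$ for each arm. In each round, $v_i$ moves towards the new sample variance by roughly the share of the round that arm $i$ received. The sample means are used only for the final report. The total number of pulls is at most $K(b+2)+b(b+2K)\le(b+2K)^2\le n$.

\begin{algorithm}[t]
\caption{\texttt{DVT}$(\omega)$}
\label{alg:dvt}
\textbf{Input}: $K$, $n\ge(2K+1)^2$, $\omega$\\
\textbf{Parameter}: $b=\lfloor\sqrt n\rfloor-2K$
\begin{algorithmic}[1]
\STATE Set $d_i(0)=b+1$ and pull each arm $i$ exactly $d_i(0)+1$ times. Let $v_i(1)=\bar V_i(0)$ be its unbiased sample variance.
\FOR{$r=1,\dots,b$}
\STATE Set $w(r)=\omega\big(\sqrt{v_1(r)},\dots,\sqrt{v_K(r)}\big)$.
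\FOR{each arm $i$}
\STATE Set $d_i(r)=\lfloor bw_i(r)\rfloor+1$.
\STATE Pull arm $i$ exactly $d_i(r)+1$ times. Let $\bar V_i(r)$ be the unbiased sample variance of these pulls.
\STATE Set $v_i(r+1)=v_i(r)+\frac{d_i(r)}{b+1}\big(\bar V_i(r)-v_i(r)\big)$.
\ENDFOR
\ENDFOR
\STATE \textbf{output} the sign of $\sum_i\bar\mu_i$, where $\bar\mu_i$ is the average of all rewards of arm $i$.
\end{algorithmic}
\end{algorithm}

\subsection{Upper bound on error of \texttt{DVT}}
Fix $\sigma$, and let $\varphi_i(v)=h(\sqrt v/\sigma_i)$ and $Z_i(r)=d_i(r)\varphi_i(\bar V_i(r))$. The next lemma adapts the argument of \cite{kth}. It charges the inaccuracy of the estimates in use to the inaccuracy of the fresh sample variances.

\begin{lemma}
\label{le:tele}
For each arm $i$, almost surely,
\begin{align*}
\sum_{r=1}^bd_i(r)\varphi_i(v_i(r))\le\sum_{r=0}^bZ_i(r).
\end{align*}
\end{lemma}
\begin{IEEEproof}
The function $\varphi_i(v)=\frac12(v/\sigma_i^2-1-\log(v/\sigma_i^2))$ is convex, and $1\le d_i(r)\le b+1$. Applying convexity to the update and rearranging,
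\begin{align*}
d_i(r)\varphi_i(v_i(r))\le Z_i(r)+(b+1)\big[&\varphi_i(v_i(r))\\
&-\varphi_i(v_i(r+1))\big].
\end{align*}
Sum over $r$, and use $\varphi_i\ge0$ and $(b+1)\varphi_i(v_i(1))=Z_i(0)$.
\end{IEEEproof}

\begin{theorem}
\label{th:upper}
Let $R_\omega=\inf_{s\in\R_+^K}F(\omega(s),s;|\Delta(\mu)|,\sigma)$. On every instance with $\Delta(\mu)\ne0$, \texttt{DVT}$(\omega)$ satisfies
\begin{align*}
e_n(\mu,\sigma)\le(2b^2)^{K(b+1)}\exp\left(-(b^2-1)R_\omega\right).
\end{align*}
In particular, its error exponent is at least $R_\omega$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Lower bound on error}
We call $\lambda\in\R^K$ a \emph{tie} if $\Delta(\lambda)=0$. The way a policy samples at a tie limits its exponent on all the instances on one side of the tie.

\begin{theorem}
\label{th:lower}
Let $\pi$ be any policy, $\lambda$ a tie, and $s\in\R_+^K$. There exist $\epsilon\in\{-1,1\}$ and $w\in\cP$ such that
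\begin{align}
\cE_\pi(\mu,\sigma)\le\sum_iw_i\left[\frac{(\mu_i-\lambda_i)^2}{2\sigma_i^2}+h(s_i/\sigma_i)\right]
\label{eq:lower}
\end{align}
for all $(\mu,\sigma)$ with $\epsilon\Delta(\mu)>0$. Such a $w$ also exists for a prescribed sign $\epsilon$, provided that there are $\nu^{(j)}\to\lambda$ with $\epsilon\Delta(\nu^{(j)})<0$ and $\lim_ne_n(\nu^{(j)},s)=0$ for each $j$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The two bounds match, which gives our first main result.

\begin{theorem}
\label{th:char}
A function $R$ is achievable on $\Theta$ if and only if for every $s\in\R_+^K$ there is $w\in\cP$ such that
\begin{align}
F(w,s;\delta,\sigma)\ge R(\delta,\sigma)\quad\text{for all }(\delta,\sigma)\in\Theta.
\label{eq:cond}
\end{align}
In that case, $R$ is achieved by \texttt{DVT}$(\omega)$ for some $\omega$.
\end{theorem}
\begin{IEEEproof}
Let $\pi$ achieve $R$. Given $s$, take $\epsilon$ and $w$ from Theorem~\ref{th:lower} with $\lambda=0$. For $(\delta,\sigma)\in\Theta$, let $x$ attain the minimum in \eqref{eq:G}. Then \eqref{eq:lower} gives $R(\delta,\sigma)\le\cE_\pi(\epsilon x,\sigma)\le F(w,s;\delta,\sigma)$.

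Conversely, $F$ is continuous in $(w,s)$, so the pairs $(s,w)$ satisfying \eqref{eq:cond} form a closed subset of $\R_+^K\times\cP$. A set-valued map into a compact metric space with a closed graph and nonempty values has a Borel selection~\cite{krn}. For such a selection $\omega$ we have $R_\omega\ge R$ on $\Theta$, and Theorem~\ref{th:upper} applies.
\end{IEEEproof}

Thus, for guarantees stated in terms of the gap and the variances, it never helps to look at the sample means while sampling.

\section{Neyman Exponent and Sharpe Ratio}
In this section, we fix $0<a<1/K$ and consider the variances whose Neyman allocation gives each arm a share of at least $a$:
\begin{align*}
\cP_a&=\{w\in\cP:\ w_i\ge a\text{ for all }i\},\\
\cS_a&=\{\sigma\in\R_+^K:\ p(\sigma)\in\cP_a\}.
\end{align*}
For $K=2$ and $a=1/(1+\kappa)$, this says that $1/\kappa\le\sigma_1/\sigma_2\le\kappa$. The scale of the rewards remains unknown.

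\subsection{Preliminaries for the threshold}
For $w,p\in\cP$ with positive coordinates, define
\begin{align*}
g(w,p)&=\Big(\sum_ip_i^2/w_i\Big)^{-1},\\
D(w,p)&=\frac12\log\sum_i\frac{w_i^3}{p_i^2}-\sum_iw_i\log\frac{w_i}{p_i}.
\end{align*}
We also set $g(w,p)=0$ if some $w_i=0$. Then $g$ is the efficiency of $w$: for $p=p(\sigma)$ and $S=\delta/|\sigma|$, we have $G(w;\delta,\sigma)=S^2g(w,p)/2$. Clearly $g(w,p)\le w_j/p_j^2$ for each $j$. Moreover, for positive $w$ and every real $u$,
\begin{align}
\sum_iw_i\Big(1-\frac{up_i}{w_i}\Big)^2=1-2u+\frac{u^2}{g(w,p)}\ge1-g(w,p).
\label{eq:g}
\end{align}

To interpret $D$, put $y_i=w_i/p_i$ and $A=\sum_ip_iy_i^3$. Jensen's inequality gives $A\ge1$. The function
\begin{align*}
H(t)&=\sum_iw_ih(ty_i)\\
&=\frac{At^2-1}{2}-\log t-\sum_iw_i\log y_i
\end{align*}
satisfies
\begin{align}
D(w,p)=\min_{t>0}H(t)=H(A^{-1/2}).
\label{eq:D}
\end{align}
So $D(w,p)$ is the least cost of making $w$ look like the Neyman allocation. For two arms, it is the cost of a tie between the sample variances of the rescaled rewards $X_{i,q}/w_i$. That is the error event of the highest-variance identification problem of~\cite{source}.

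We run \texttt{DVT} with the Neyman allocation floored at $a$:
\begin{align}
\omega_a(s)_i=\max\{a,\,s_i/c\},
\label{eq:omega}
\end{align}
where $c=c(s)>0$ is the unique number for which these shares sum to one. Arm $i$ is called \emph{floored} if $s_i/c<a$. Since $Ka<1$, at most $K-1$ arms are floored.

\begin{lemma}
\label{le:floor}
Let $\sigma\in\cS_a$, $s\in\R_+^K$ and $w=\omega_a(s)$. Then $\sum_iw_ih(s_i/\sigma_i)\ge D(w,p(\sigma))$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:floor}.
\end{IEEEproof}

The next lemma compares the cost of a misallocation with the efficiency that it destroys. Let
\begin{align*}
\ell(a)=a\big(2\log(1+a^{-1/2})-1\big),
\end{align*}
which is positive and is asymptotic to $a\log(1/a)$ as $a\to0$.

\begin{lemma}
\label{le:comp}
Let $w\in\cP_a$. For any set of arms $I$ and any $x_i>0$,
\begin{align}
2\sum_{i\in I}w_ih(1/x_i)\ge\ell(a)\min\Big\{1,\sum_{i\in I}w_i(1-x_i)^2\Big\}.
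\label{eq:comp1}
\end{align}
For every $p\in\cP_a$,
\begin{align}
2D(w,p)\ge\max\{4a,\ell(a)\}\,(1-g(w,p)).
\label{eq:comp2}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:comp}.
\end{IEEEproof}

\subsection{Optimality of \texttt{DVT} on every instance}
The following is a weak form of the criterion used in \cite{kato}.

\begin{definition}
A policy is small-gap optimal on $\cS\subseteq\R_+^K$ if, for every $s\in\cS$, every tie $\lambda$ and every $x$ with $|\Delta(x)|=1$,
\begin{align*}
\liminf_{t\downarrow0}\frac{\cE_\pi(\lambda+tx,s)}{t^2}\ge\frac1{2|s|^2}.
\end{align*}
\end{definition}

\begin{theorem}
\label{th:inst}
For $p\in\cP_a$, let
\begin{align*}
R_a(S,p)=\min_{w\in\cP_a}\Big\{\frac{S^2}{2}g(w,p)+D(w,p)\Big\}.
\end{align*}
Every policy that is small-gap optimal on $\cS_a$ satisfies $\cE_\pi(\mu,\sigma)\le R_a(S,p(\sigma))$ on every instance with $\sigma\in\cS_a$ and $\Delta(\mu)\neq0$. The policy \texttt{DVT}$(\omega_a)$ is small-gap optimal on $\cS_a$ and attains equality on all these instances.
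\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:inst}.
\end{IEEEproof}

\subsection{Sharpe ratio threshold}
We can now answer the question posed in the introduction. Define $B_a\ge0$ by
\begin{align}
B_a^2=\inf_{w,p\in\cP_a,\ w\ne p}\ \frac{2D(w,p)}{1-g(w,p)}.
\label{eq:B}
\end{align}

\begin{theorem}
\label{th:thr}
Let $B>0$. The Neyman exponent is achievable on $\{(\delta,\sigma):\sigma\in\cS_a,\ \delta\le B|\sigma|\}$ if and only if $B\le B_a$. In that case it is achieved by \texttt{DVT}$(\omega_a)$, which does not need to know $B$. Moreover,
\begin{align*}
\max\{4a,\ell(a)\}\le B_a^2\le2,
\end{align*}
and $B_a^2=(1+o(1))\,a\log(1/a)$ as $a\to0$ with $K$ fixed.
\end{theorem}

The ceiling $\sqrt2$ persists however precise the prior bounds on the variances are.

\begin{corollary}
\label{co:open}
If $\cS\subseteq\R_+^K$ has an interior point and $B>\sqrt2$, then the Neyman exponent is not achievable on $\{(\delta,\sigma):\sigma\in\cS,\ \delta\le B|\sigma|\}$.
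\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:thr} for both statements.
\end{IEEEproof}

The reason for a threshold is that the cost $D$ of a misallocation and its damage $S^2(1-g)/2$ are both quadratic near $w=p$. For small $S$, the cost exceeds the damage, and the most likely errors occur with correctly estimated variances. For large $S$, the most likely errors involve misleading variances as well.

\section{Unrestricted Variances}
We now remove the bound on the variance ratios. Let $\gamma(B)$ be the supremum of all $\gamma\ge0$ for which $\gamma S^2/2$ is achievable on $\{(\delta,\sigma):\sigma\in\R_+^K,\ \delta\le B|\sigma|\}$.

\begin{theorem}
\label{th:free}
No policy is small-gap optimal on $\R_+^K$. For fixed $K$,
\begin{align*}
1-\gamma(B)=(1+o(1))\frac{(K-1)B^2}{\log(1/B^2)}\quad\text{as }B\to0,
\end{align*}
and $\gamma(B)\to1/K$ as $B\to\infty$. If $S^2\le\ell(a)$, then \texttt{DVT}$(\omega_a)$ has exponent at least $(1-(K-1)a)S^2/2$ for every $\sigma\in\R_+^K$.
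\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

The first assertion comes from the starvation of an arm whose variance is underestimated, an effect already identified in \cite{wuzhou,liwan}. It shows that the prior bounds on the variances in \cite{kato} cannot simply be dropped. The last assertion shows that, for small SR, a wrong prior bound $a$ costs at most a fraction $(K-1)a$ of the exponent.

\section{Case Study: A/B Testing}
For two arms, $\omega_a$ clips $s_1/(s_1+s_2)$ to $[a,1-a]$. Suppose that the standard deviations are known to differ by a factor of at most three, so $a=1/4$. By Theorem~\ref{th:thr}, \texttt{DVT} attains the known-variance exponent whenever $|\mu_1-\mu_2|\le\sigma_1+\sigma_2$. For $\sigma=(3,1)$ and any gap $\delta\le4$, this exponent is $\delta^2/32$. Equal allocation has exponent $\delta^2/40$, so it asymptotically needs a budget that is $25\%$ larger.

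Next, suppose that the factor is at most two, so $a=1/3$. For $p=(1/2,1/2)$ and $w=(1/3,2/3)$, we have $g=8/9$ and $D=\frac16\log\frac{27}{16}$. Hence
\begin{align*}
\tfrac43\le B_{1/3}^2\le3\log\tfrac{27}{16},\quad\text{so}\quad1.15<B_{1/3}<1.26.
\end{align*}
Not knowing the variances therefore costs nothing for gaps up to $1.15(\sigma_1+\sigma_2)$, and no policy can extend this range to $1.26(\sigma_1+\sigma_2)$. These statements concern exponents. The bound of Theorem~\ref{th:upper} has a prefactor $e^{\mathcal O(K\sqrt n\log n)}$ and is informative only for large budgets.

\section{Future Work}
Our upper bound uses the independence of the Gaussian sample mean and sample variance. For other reward families, the most likely deviation of a mean also changes the sample variance, and Theorem~\ref{th:char} does not apply. It would also be useful to know whether the prefactor in Theorem~\ref{th:upper} can be made polynomial. Finally, BAI with three or more arms involves several contrasts at once, and we do not characterize its achievable exponents here.

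\section{Appendices}
\subsection{Proof of Theorem~\ref{th:upper}}
\label{app:upper}
Write $\delta=|\Delta(\mu)|$ and $G(\cdot)=G(\cdot\,;\delta,\sigma)$. Let $N_i=\sum_{r=0}^b(d_i(r)+1)$ be the number of pulls of arm $i$.

\textbf{Step 1: Conditioning on the variances.} Take independent variables $\xi_{i,r}\sim\mathcal N(0,1)$ and $Q_{i,r,d}\sim\chi_d^2$, for $i\le K$, $0\le r\le b$ and $1\le d\le b+1$. Generate the sample mean and the sample variance of arm $i$ in round $r$ as
\begin{align*}
\mu_i+\frac{\sigma_i\xi_{i,r}}{\sqrt{d_i(r)+1}}\quad\text{and}\quad\frac{\sigma_i^2Q_{i,r,d_i(r)}}{d_i(r)}.
\end{align*}
The mean and the variance of a Gaussian sample are independent. Hence these statistics have the correct conditional law given the earlier rounds, and so the correct joint law.

All the $d_i(r)$ are functions of the family $Q$ alone. Given $Q$, the estimate $\sum_i\bar\mu_i$ is therefore Gaussian with mean $\Delta(\mu)$ and variance $\sum_i\sigma_i^2/N_i$. The Gaussian tail bound yields
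\begin{align}
e_n(\mu,\sigma)\le\E\big[e^{-G(N)}\big].
\label{eq:step1}
\end{align}

\textbf{Step 2: Summing over the rounds.} We have $d_i(r)\ge bw_i(r)$, so $N\ge b\sum_{r=1}^bw(r)$ coordinatewise. Let $Z=\sum_i\sum_{r=0}^bZ_i(r)$. Then
\begin{align*}
G(N)&\overset{(a)}{\ge}b\sum_{r=1}^bG(w(r))\\
&\overset{(b)}{\ge}b^2R_\omega-\sum_{r=1}^b\sum_ibw_i(r)\varphi_i(v_i(r))\\
&\overset{(c)}{\ge}b^2R_\omega-Z.
\end{align*}
Step (a) uses the monotonicity, homogeneity and superadditivity of $G$. Step (b) is the definition of $R_\omega$, applied at $s_i=\sqrt{v_i(r)}$. Step (c) uses $bw_i(r)\le d_i(r)$, $\varphi_i\ge0$ and Lemma~\ref{le:tele}.

\textbf{Step 3: Final bound.} Let $\beta=1-1/b^2$. Given the earlier rounds, the variables $Z_1(r),\dots,Z_K(r)$ are independent, and Lemma~\ref{le:conc} applies to each of them. Thus $\E[e^{\beta Z}]\le(2b^2)^{K(b+1)}$. Since $G(N)\ge0$, \eqref{eq:step1} gives
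\begin{align*}
e_n(\mu,\sigma)\le\E\big[e^{-\beta G(N)}\big]\le e^{-\beta b^2R_\omega}\,\E\big[e^{\beta Z}\big],
\end{align*}
which is the stated bound. The claim on the exponent follows from $b^2/n\to1$ and $b\log b=o(n)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:lower}}
\label{app:lower}
Fix any $\nu\in\R^K$, and run $\pi$ on the instance $(\nu,s)$. Let $N_i$ be the number of pulls of arm $i$.

\textbf{Step 1: A typical event.} Let $T_n$ be the event that, for every $i$, both
\begin{align*}
\sum_{q=1}^{N_i}(X_{i,q}-\nu_i)\quad\text{and}\quad\sum_{q=1}^{N_i}\big((X_{i,q}-\nu_i)^2-s_i^2\big)
\end{align*}
are at most $n^{2/3}$ in absolute value. This event is determined by the observed history. Since $N_i\le n$, Kolmogorov's maximal inequality gives $\Prob_{\nu,s}(T_n)=1-\mathcal O(n^{-1/3})$.

\textbf{Step 2: Fixing the allocation and the report.} The pair $(N,J_n)$ takes at most $2(n+1)^K$ values. For large $n$, there are therefore a vector $m(n)$ and a sign $\epsilon_n$ such that the event $U_n=T_n\cap\{N=m(n),\,J_n=-\epsilon_n\}$ satisfies
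\begin{align}
\Prob_{\nu,s}(U_n)\ge\frac1{4(n+1)^K}.
\label{eq:pigeon}
\end{align}
Along a subsequence, $\epsilon_n$ equals a constant $\epsilon$ and $m(n)/n$ converges to some $w\in\cP$. These choices do not depend on $(\mu,\sigma)$.

\textbf{Step 3: Change of measure.} Fix $(\mu,\sigma)$ with $\epsilon\Delta(\mu)>0$. The log-likelihood ratio of the history under $(\nu,s)$ against $(\mu,\sigma)$ is
\begin{align*}
\sum_i\sum_{q=1}^{N_i}\Big[\log\frac{\sigma_i}{s_i}-\frac{(X_{i,q}-\nu_i)^2}{2s_i^2}+\frac{(X_{i,q}-\mu_i)^2}{2\sigma_i^2}\Big].
\end{align*}
Expand the last square around $\nu_i$. Uniformly on $U_n$, the log-likelihood ratio equals $\Lambda_n+\mathcal O(n^{2/3})$, where
\begin{align*}
\Lambda_n=\sum_im_i(n)\Big[\frac{(\mu_i-\nu_i)^2}{2\sigma_i^2}+h(s_i/\sigma_i)\Big].
\end{align*}
On $U_n$ the report is wrong for $\mu$. Hence
\begin{align*}
e_n(\mu,\sigma)\ge\Prob_{\mu,\sigma}(U_n)\ge e^{-\Lambda_n-\mathcal O(n^{2/3})}\,\Prob_{\nu,s}(U_n).
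\end{align*}
Using \eqref{eq:pigeon} along the subsequence, we obtain \eqref{eq:lower} with $\nu$ in place of $\lambda$. The choice $\nu=\lambda$ proves the first claim.

\textbf{Step 4: Prescribing the sign.} Take $\nu=\nu^{(j)}$. Then $\Prob_{\nu,s}(J_n=-\epsilon)\to1$, so Step 2 can be carried out with $\epsilon_n=\epsilon$. This gives \eqref{eq:lower} with $\nu^{(j)}$ in place of $\lambda$ and with some $w^{(j)}\in\cP$. Pass to a subsequence on which $w^{(j)}$ converges, and let $j\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:floor}}
\label{app:floor}
Let $p=p(\sigma)$, $y_i=w_i/p_i$ and $t_0=c/|\sigma|$, with $c$ as in \eqref{eq:omega}. If arm $i$ is not floored, then $s_i/\sigma_i=t_0y_i$. If it is floored, then $s_i/\sigma_i<t_0y_i$ and $y_i=a/p_i\le1$.

The function $\tilde h(r)=h(\min\{r,1\})$ is convex, nonincreasing and at most $h$. Let $\tilde H$ be obtained from $H$ by replacing $h$ with $\tilde h$ in the terms of the floored arms. Then
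\begin{align*}
\sum_iw_ih(s_i/\sigma_i)\ge\tilde H(t_0).
\end{align*}
The function $\tilde H$ is convex. It equals $H$ on $(0,1]$, because $y_i\le1$ for the floored arms. If $t_0\le1$, the claim now follows from \eqref{eq:D}. If $t_0>1$, note that the left derivative of $\tilde H$ at $1$ is $H'(1)=A-1\ge0$. By convexity, $\tilde H(t_0)\ge H(1)\ge D(w,p)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:comp}}
\label{app:comp}
Let $k(x)=h(1/x)$. Then $k(1)=0$ and $k'(x)=(x-1)f(x)$, where $f(x)=(x+1)/x^3$ is positive and decreasing. Hence
\begin{align*}
k(x)=(x-1)^2\int_0^1\tau f\big(1+\tau(x-1)\big)\,d\tau,
\end{align*}
and the integral is decreasing in $x$. Put $x_0=1+a^{-1/2}$, so that $2ak(x_0)=a(x_0^{-2}-1+2\log x_0)\ge\ell(a)$.

\textbf{Case 1:} Some $i\in I$ has $x_i\ge x_0$. Since $k$ increases on $[1,\infty)$, the left side of \eqref{eq:comp1} is at least $2ak(x_0)\ge\ell(a)$.

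\textbf{Case 2:} All $i\in I$ have $x_i<x_0$. Then
\begin{align*}
2k(x_i)\ge\frac{2k(x_0)}{(x_0-1)^2}(x_i-1)^2\ge\ell(a)(x_i-1)^2,
\end{align*}
and we sum with the weights $w_i$. This proves \eqref{eq:comp1}.

Apply \eqref{eq:comp1} to all the arms with $x_i=A^{1/2}/y_i$. By \eqref{eq:D}, \eqref{eq:g} and $1-g\le1$, we obtain $2D\ge\ell(a)(1-g)$.

It remains to show that $2D\ge4a(1-g)$. We may assume $w\ne p$. Let $y_+>y_-$ be the largest and the smallest of the $y_i$, and let $z=(y_+^2+y_-^2)/(2y_+y_-)>1$. Keeping two terms of $H$,
\begin{align*}
D(w,p)\ge a\min_{t>0}\{h(ty_+)+h(ty_-)\}=a\log z.
\end{align*}
For $u=2y_+y_-/(y_++y_-)$, every $i$ satisfies
\begin{align*}
\Big(1-\frac u{y_i}\Big)^2\le\Big(\frac{y_+-y_-}{y_++y_-}\Big)^2=\frac{z-1}{z+1}.
\end{align*}
So $1-g\le(z-1)/(z+1)$ by \eqref{eq:g}. The inequality $\log z\ge2(z-1)/(z+1)$, valid for $z\ge1$, completes the proof. \hfill$\blacksquare$

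\subsection{Proof of Theorem~\ref{th:inst}}
\label{app:inst}
\textbf{Step 1: Exponent of \texttt{DVT}.} Let $\sigma\in\cS_a$ and $p=p(\sigma)$. The map $\omega_a$ takes values in $\cP_a$, so Lemma~\ref{le:floor} gives $R_{\omega_a}\ge R_a(S,p)$. By Theorem~\ref{th:upper}, \texttt{DVT}$(\omega_a)$ has exponent at least $R_a(S,p)$. By \eqref{eq:comp2}, $R_a(S,p)\ge S^2/2$ whenever $S^2\le4a$. Hence this policy is small-gap optimal on $\cS_a$.

\textbf{Step 2: The allocation at a tie is forced.} Let $\pi$ be small-gap optimal on $\cS_a$. Fix $s\in\cS_a$, a tie $\lambda$ and a sign $\epsilon$. If $\Delta(x)=-\epsilon$, then $\cE_\pi(\lambda+tx,s)>0$ for all small $t>0$. The second part of Theorem~\ref{th:lower} therefore gives a $w$ that satisfies \eqref{eq:lower} for this $\epsilon$.

Now let $x$ attain the minimum defining $G(w;1,s)$. At the instance $(\lambda+t\epsilon x,s)$, \eqref{eq:lower} reads $\cE_\pi\le t^2G(w;1,s)$. Letting $t\downarrow0$, we get $G(w;1,s)\ge1/(2|s|^2)$. Hence $w=p(s)$.

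\textbf{Step 3: Final bound.} Fix $(\mu,\sigma)$ with $\sigma\in\cS_a$ and $\Delta(\mu)=\epsilon\delta$, where $\delta>0$. Let $p=p(\sigma)$, and take any $w\in\cP_a$ and $t>0$. Put $s=t|\sigma|w$, so that $s\in\cS_a$ and $p(s)=w$. Let $x$ attain the minimum defining $G(w;\delta,\sigma)$. Then $\lambda=\mu-\epsilon x$ is a tie. By Step 2, \eqref{eq:lower} holds with this $\lambda$, $s$ and $w$, and it gives
\begin{align*}
\cE_\pi(\mu,\sigma)\le\frac{S^2}2g(w,p)+H(t).
\end{align*}
Minimizing over $t$ and $w$ yields $\cE_\pi(\mu,\sigma)\le R_a(S,p)$. By Step 1, equality holds for \texttt{DVT}$(\omega_a)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:thr} and Corollary~\ref{co:open}}
\label{app:thr}
\textbf{Step 1: The threshold.} We have $g(p,p)=1$, $D(p,p)=0$, and $g(w,p)<1$ for $w\ne p$. Hence $R_a(S,p)\ge S^2/2$ holds for all $p\in\cP_a$ and $S\le B$ if and only if $B\le B_a$. By Theorem~\ref{th:inst}, this condition is sufficient for \texttt{DVT}$(\omega_a)$ to achieve the Neyman exponent on the stated set. It is also necessary, because any policy that does so is small-gap optimal on $\cS_a$. The lower bound on $B_a^2$ is \eqref{eq:comp2}.

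\textbf{Step 2: Nearby allocations.} Let $p$ have positive coordinates, and let $w=p+\eta x$ with $x\ne0$ and $\sum_ix_i=0$. Put $\zeta=\sum_ix_i^2/p_i$. As $\eta\to0$,
\begin{align*}
A&=1+3\eta^2\zeta+\mathcal O(\eta^3),\\
\textstyle\sum_iw_i\log(w_i/p_i)&=\eta^2\zeta/2+\mathcal O(\eta^3),\\
1/g(w,p)&=1+\eta^2\zeta+\mathcal O(\eta^3).
\end{align*}
Thus both $D$ and $1-g$ equal $\eta^2\zeta+\mathcal O(\eta^3)$, and
\begin{align}
\frac{2D(w,p)}{1-g(w,p)}\to2.
\label{eq:local}
\end{align}
For uniform $p$, we have $w\in\cP_a$ when $\eta$ is small. This proves $B_a^2\le2$.

\textbf{Step 3: Starving one arm.} Suppose that $p_1>a$. Let $w_1=a$ and $w_i=p_i(1-a)/(1-p_1)$ for $i\ge2$. At $t=(1-p_1)/(1-a)$, only the first term of $H(t)$ is nonzero, and $ty_1<1$. Therefore
\begin{align}
g(w,p)\le\frac a{p_1^2},\qquad D(w,p)\le a\log\frac{p_1}{a(1-p_1)}.
\label{eq:starve}
\end{align}
Take $p_1=\sqrt a\log(1/a)$ and $p_2=\dots=p_K$. For small $a$, both $p$ and $w$ belong to $\cP_a$. By \eqref{eq:starve}, $g\to0$ and $2D\le(1+o(1))\,a\log(1/a)$. Together with $B_a^2\ge\ell(a)$, this gives the asymptotic formula.

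\textbf{Step 4: Corollary~\ref{co:open}.} Suppose that the Neyman exponent is achievable on the stated set. For $s\in\cS$, condition \eqref{eq:cond} at $\sigma=s$ forces $w=p(s)$. Let $\sigma$ be an interior point of $\cS$, let $p=p(\sigma)$, and take $w=p+\eta x$ as in Step 2. The point $s=A^{-1/2}|\sigma|w$ tends to $\sigma$ as $\eta\to0$, so it belongs to $\cS$ for small $\eta$, and $p(s)=w$. Condition \eqref{eq:cond} at $(B|\sigma|,\sigma)$ then reads $B^2g(w,p)/2+D(w,p)\ge B^2/2$. By \eqref{eq:local}, $B^2\le2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:free}}
\label{app:free}
\textbf{Step 1: No small-gap optimal policy.} Such a policy would be small-gap optimal on every $\cS_a$. Fix an instance and let $p=p(\sigma)$. For small $a$, both $p$ and the allocation $w$ in \eqref{eq:starve} belong to $\cP_a$. Hence $R_a(S,p)\to0$ as $a\to0$. By Theorem~\ref{th:inst}, the exponent of the policy is zero on every instance, a contradiction.

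\textbf{Step 2: Guarantee of \texttt{DVT}.} Take any $\sigma,s\in\R_+^K$, and let $w=\omega_a(s)$ and $p=p(\sigma)$. Put $x_i=\sigma_i/(cw_i)$, with $c$ as in \eqref{eq:omega}. Let $I$ consist of all the arms except the floored arms with $x_i<1$, and let
\begin{align*}
m=\min\Big\{1,\sum_{i\in I}w_i(1-x_i)^2\Big\}.
\end{align*}
There are at most $K-1$ arms outside $I$, and each has $w_i(1-x_i)^2\le a$. By \eqref{eq:g} with $u=|\sigma|/c$, and since $g\ge0$,
\begin{align*}
1-g(w,p)\le m+(K-1)a.
\end{align*}
An arm that is not floored has $s_i/\sigma_i=1/x_i$. A floored arm in $I$ has $s_i/\sigma_i<1/x_i\le1$. In both cases $h(s_i/\sigma_i)\ge h(1/x_i)$, so \eqref{eq:comp1} gives
\begin{align*}
2F(w,s;\delta,\sigma)\ge S^2\big(1-(K-1)a-m\big)+\ell(a)m.
\end{align*}
If $S^2\le\ell(a)$, the right side is at least $S^2(1-(K-1)a)$. Theorem~\ref{th:upper} now proves the last assertion.

Write $L=\log(1/B^2)$, fix $\theta>1$, and let $a=\theta B^2/L$. As $B\to0$, we have $\ell(a)=(1+o(1))\theta B^2$, which is eventually at least $B^2$. Hence $1-\gamma(B)\le\theta(K-1)B^2/L$ for all small $B$.

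\textbf{Step 3: Lower bound on the loss.} Suppose that $\gamma S^2/2$ is achievable. By Theorem~\ref{th:char} at $\delta=B|\sigma|$, for every $s$ there is $w\in\cP$ with
\begin{align}
\gamma\le g(w,p(\sigma))+\frac2{B^2}\sum_iw_ih(s_i/\sigma_i)\quad\text{for all }\sigma.
\label{eq:gamma}
\end{align}
Let $B$ be small, $\eta=B^2/L^2$ and $s=(\eta,\dots,\eta,1)$. The choice $\sigma=s$ gives $\gamma\le1$ and $\gamma\le w_K(1+(K-1)\eta)^2$. So $1-w_K\le1-\gamma+2(K-1)\eta$, and some $j<K$ satisfies
\begin{align*}
w_j\le\frac{1-\gamma}{K-1}+2\eta.
\end{align*}
Next, let $\sigma$ agree with $s$ except that $\sigma_j=B$. Then $|\sigma|\le K$ and $\eta<B$, so \eqref{eq:gamma} gives
\begin{align*}
\gamma\le\frac{w_j}{B^2}\Big(K^2+2\log\frac B\eta\Big)=\frac{w_jM}{B^2},
\end{align*}
where $M=L+4\log L+K^2$. Combining the two inequalities,
\begin{align*}
(1-\gamma)\Big(\frac1{K-1}+\frac{B^2}M\Big)\ge\frac{B^2}M-2\eta.
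\end{align*}
Since $M/L\to1$ and $\eta=o(B^2/L)$, we obtain $1-\gamma(B)\ge(1-o(1))(K-1)B^2/L$. This matches Step 2, because $\theta>1$ was arbitrary.

\textbf{Step 4: Large $B$.} The uniform allocation has $g=1/(K\sum_ip_i^2)\ge1/K$. Theorem~\ref{th:upper} with a constant map $\omega$ thus gives $\gamma(B)\ge1/K$. Conversely, take $s=(1,\dots,1)$ in \eqref{eq:gamma}, and choose $j$ with $w_j\le1/K$. For $B\ge1$, let $\sigma$ agree with $s$ except that $\sigma_j=B$. Then
\begin{align*}
\gamma\le\frac1K\Big[\Big(1+\frac{K-1}B\Big)^2+\frac{2\log B}{B^2}\Big],
\end{align*}
and the right side tends to $1/K$ as $B\to\infty$. \hfill$\blacksquare$

\end{document}
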